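# The Optimal Memory Cost of Estimating High Similarities in Streaming Sets with Duplicates

Claude

*Autonomous unpublished manuscript*

## Abstract

MinHash with $k$ registers estimates a Jaccard similarity $J$ close to 1 with variance about $(1-J)/k$, and it is unaffected by repeated stream items. MaxLogHash and related methods shorten its registers. We ask how far such compression can go. The answer is $(H_0+o(1))k$ bits, where $H_0=3.2572\ldots$. An entropy-coded Flajolet–Martin bitmap with a closed-form estimator attains this size. Our main result is the matching lower bound. It holds for every streaming algorithm whose answers are unaffected by duplicates, including algorithms that depend on the arrival order and cannot be merged. Earlier sharp bounds concerned distinct counting and covered only a subclass of mergeable sketches. For algorithms with no structural restriction, we show that a nearly unbiased estimate requires $(2.373\ldots-o(1))k$ bits.

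## 1 Introduction

Network traces, purchase histories and trajectories are commonly modeled as sets whose elements arrive one at a time. The same element often arrives many times, and the sets are too large to keep. A basic task is to recognize and rank nearly identical sets, as measured by the Jaccard similarity $J=|A\cap B|/|A\cup B|$.

MinHash [2] solves this task with $k$ registers of 32 or 64 bits. Its compressed forms $b$-bit MinHash [3] and Odd Sketch [4] cannot be updated once built. HyperMinHash [5], MaxLogHash [1] and SetSketch [6] instead use short registers that can be updated. Wang et al. [1] report that MaxLogHash saves a factor of about five at high similarities, although it needs a stream from which duplicates have been removed. These results suggest a question: *how many bits does any streaming sketch need in order to do the work of one MinHash register at high similarity, if it is to ignore duplicates as MinHash does?*

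We show that the answer is
$$
H_0=\frac1{\ln 2}\Big(1+\sum_{m\ge2}\frac{\ln m}{m(m-1)}\Big)=3.2572\ldots\ \text{bits}.
$$
The same constant governs the entropy of the Flajolet–Martin (FM) bitmap [10], which our upper bound uses. That bitmap was proved optimal for distinct counting among *linearizable* sketches [10, 11]. These are mergeable sketches whose cells can be encoded in a fixed order.

Our lower bound assumes neither a cell structure nor mergeability. The main difficulty is that a sketch may save memory by discarding information in a way that depends on the arrival order. We use a feature specific to similarity estimation: two users can receive almost the same set in unrelated orders, and an item helps the comparison only if *both* sketches remain sensitive to it. We prove that the accuracy lost in this way always offsets the memory saved.

Section 2 defines the problem and Section 3 reviews the tools we need. Section 4 gives the sketch and Section 5 proves the lower bounds. Section 6 compares memory costs, Section 7 discusses related work, and Section 8 concludes.

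## 2 Problem Formulation

Let $I=\{1,\dots,N\}$ be the set of items. Each user receives a *stream*, which is a finite sequence of items with repetitions allowed. For two nonempty streams with item sets $A$ and $B$, let $J$ be their Jaccard similarity and let $d=1-J$.

An *$M$-bit sketch* has a random seed $\omega$, shared by all users and independent of the streams. As in [1, 10], the seed models ideal hash functions and is not charged to memory. For each seed, the sketch has at most $2^M$ states, an initial state, an update rule $s\mapsto s\cdot x$ for each $x\in I$, and an estimator $\hat J(s,s')$. We write $\sigma(w)$ for the state reached on stream $w$, and $\hat d=1-\hat J$.

For $0<\delta\le1$, the sketch is **$(k,\delta)$-accurate** if
$$
\mathbb E(\hat J-J)^2\le d/k
$$
for every pair of nonempty streams with $d\le\delta$. It is **duplicate-insensitive** if, for every seed, deleting a non-first occurrence of an item from either stream leaves the estimate unchanged. The estimate may depend arbitrarily on the order of first occurrences.

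All asymptotic statements refer to the regime
$$
k\delta\to\infty,\qquad N/k\to\infty,\qquad \log\log N=o(k). \tag{1}
$$
The first two conditions exclude trivial solutions. If $k\delta\le1$, the constant answer $\hat J=1$ is accurate, and if $N\le k$, a set fits in $k$ bits. The third condition is used only for the upper bound.

## 3 Preliminaries

### 3.1 MinHash and MaxLogHash

MinHash stores the minimum of each of $k$ hash functions over the set. The fraction of agreeing registers is an unbiased estimate of $J$ with variance $d(1-d)/k$. Hence MinHash is $(k,1)$-accurate and duplicate-insensitive.

A MaxLogHash register stores the largest value of $\lfloor-\log_2h(x)\rfloor$, together with a bit recording whether that value has occurred only once. With $k$ registers, the variance at high similarity is about $d/(0.7213k)$ [1].

### 3.2 The Constant $H_0$

Put $c_1=1$ and $c_m=\frac{\ln m}{m(m-1)}$ for $m\ge2$. Let $C_n=\sum_{m\le n}c_m$ and $C=\lim C_n=2.2577\ldots$, so that $H_0=C/\ln2$. As in [10],
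$$
\int_0^\infty\Big(ze^{-z}+(1-e^{-z})\ln\frac1{1-e^{-z}}\Big)\frac{dz}z=C. \tag{2}
$$
To check this, expand the second term as $\sum_{j\ge1}(e^{-jz}-e^{-(j+1)z})/j$ and apply Frullani's formula $\int_0^\infty(e^{-pz}-e^{-qz})\,dz/z=\ln(q/p)$.

### 3.3 The van Trees Inequality

Suppose a regular parametric family has Fisher information at most $\mathcal I$ throughout a parameter interval of length $\ell$. The van Trees inequality [15], with a squared-cosine prior, shows that every estimator satisfies
$$
\sup_\theta\mathbb E_\theta(\hat\theta-\theta)^2\ge\frac1{\mathcal I+4\pi^2/\ell^2}. \tag{3}
$$
We apply it only to Poisson observations. A Poisson count with mean $\mu(\theta)>0$ has information $\mu'(\theta)^2/\mu(\theta)$.

### 3.4 Discussion

**MaxLogHash is not duplicate-insensitive.** If every item arrives twice, all uniqueness bits are cleared and the method reports $\hat J=1$ for every pair. Wang et al. suggest removing duplicates with a Bloom filter, whose size grows linearly with the set. In our model any such filter is part of the state and counts toward $M$.

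## 4 Our Method

### 4.1 Basic Idea

Let $k\ge2$. The seed contains the points $(a_j)$ of a Poisson process on $(0,\infty)$ with intensity $k\,da/a$. Each point is a *cell*. Each item *hits* cell $j$ with probability $1-e^{-a_j}$, independently over items and cells, and these outcomes are also part of the seed. The bitmap $b_A$ has $b_A[j]=1$ exactly when some item of $A$ hits cell $j$. This is an FM bitmap [7] with random cell sizes.

**Observation 1.** The bitmap is updated by bitwise OR, so duplicates do not change it.

**Observation 2.** The numbers of differing bits are exactly Poisson. Let $D_A$ count the cells that are 0 in $b_A$ and 1 in $b_B$, and define $D_B$ symmetrically. Put $\alpha=|A|/|A\cup B|$ and $\beta=|B|/|A\cup B|$. By the marking theorem [19], $D_A$ and $D_B$ are independent Poisson variables. Their means are
$$
k\int_0^\infty\big(e^{-a|A|}-e^{-a|A\cup B|}\big)\frac{da}a=k\ln\frac1\alpha
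\qquad\text{and}\qquad k\ln\frac1\beta .
$$

**Observation 3.** By (2), the expected entropy of the bitmap given the cell sizes is $H_0k$ bits, for every nonempty set.

### 4.2 Data Structure

Fix $0<\gamma\le1$. Let $\Gamma$ be the set of powers of $1+\gamma$ in $[1,N]$, and let $L=(C+4\gamma)k$. For $\nu\in\Gamma$ define
$$
\ell_\nu(b)=\sum_{j:\,b[j]=0}a_j\nu+\sum_{j:\,b[j]=1}\ln\frac1{1-e^{-a_j\nu}}.
$$
Call $b$ *storable* if $\ell_\nu(b)\le L$ for some $\nu\in\Gamma$. The number $e^{-\ell_\nu(b)}$ is the probability of $b$ under a product measure, so at most $|\Gamma|e^L$ bitmaps are storable. The states of the sketch are the storable bitmaps, an initial state representing the zero bitmap, and an *overflow* state.

### 4.3 Update Procedure

When an item arrives, we set the bits of the cells that it hits. If the resulting bitmap is not storable, we enter the overflow state and stay there. A repeated item never changes the state.

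### 4.4 Jaccard Similarity Estimation

If either sketch has overflowed, we output $\hat J=1$. Otherwise we output
$$
\tilde J=(1-1/k)^{D_A}+(1-1/k)^{D_B}-1 .
$$

### 4.5 Error Analysis

**Theorem 1.** *In regime (1), there is a duplicate-insensitive $(k,1)$-accurate sketch with*
$$
M=H_0k+O\big(\sqrt{k\log(k\log N)}\big)=(H_0+o(1))k .
$$

**Proof.** First consider $\tilde J$ computed from the full bitmaps. By Observation 2, $(1-1/k)^{D_A}$ has mean $\alpha$ and variance
$$
\alpha^2(\alpha^{-1/k}-1)\le\alpha(1-\alpha)/k,
$$
where we used the concavity of $z^{1/k}$. We have $\alpha+\beta-1=J$ and $(1-\alpha)+(1-\beta)=d$. Therefore
$$
\mathbb E\tilde J=J,\qquad \operatorname{Var}\tilde J\le\frac{\alpha(1-\alpha)+\beta(1-\beta)}k\le\frac{d-d^2/2}k. \tag{4}
$$

Next we bound the overflow probability on a fixed stream. Given the cell sizes, the bitmap after $i$ distinct items can be represented, for all $i$ at once, as $b[j]=\mathbf 1(\tau_j\le i)$. Here the $\tau_j$ are independent exponential variables with rates $a_j$. Whenever $\nu\le i\le(1+\gamma)\nu$, we have $\ell_\nu(b)\le W_\nu=\sum_j\xi_j$, where
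$$
\xi_j=a_j\nu\,\mathbf 1(\tau_j>\nu)+\mathbf 1\big(\tau_j\le(1+\gamma)\nu\big)\ln\frac1{1-e^{-a_j\nu}} .
$$
Since $1-e^{-(1+\gamma)z}\le(1+\gamma)(1-e^{-z})$, equation (2) gives $\mathbb EW_\nu\le(1+\gamma)Ck\le L-\gamma k$.

Let $\xi(z)$ denote the contribution of a cell with $a\nu=z$. Uniformly in $\gamma$, the moment $\mathbb E[\xi(z)^2e^{\xi(z)/2}]$ is $O(z^{1/2}\ln^2z)$ as $z\to0$ and $O(z^2e^{-z/2})$ as $z\to\infty$. Its integral against $dz/z$ is thus at most an absolute constant $K\ge1$. For $0\le\lambda\le1/2$, Campbell's formula [19] gives
$$
\ln\mathbb Ee^{\lambda W_\nu}=k\int_0^\infty\mathbb E\big(e^{\lambda\xi(z)}-1\big)\frac{dz}z\le\lambda\,\mathbb EW_\nu+K\lambda^2k .
$$
Taking $\lambda=\gamma/(2K)$ and a union bound over $\Gamma$, we obtain
$$
P(\text{overflow})\le|\Gamma|\,e^{-\gamma^2k/(4K)}. \tag{5}
$$

Choose $\gamma^2=24K\ln(k\ln N)/k$, which tends to 0 in regime (1). Then $|\Gamma|\le3k\ln N$, and (5) is at most $1/(4k)$. On overflow the squared error is $d^2$. Together with (4), this gives
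$$
\mathbb E(\hat J-J)^2\le\frac{d-d^2/2}k+\frac{2d^2}{4k}=\frac dk .
$$
Finally, $M=\lceil\log_2(|\Gamma|e^L+2)\rceil$ has the stated size. ∎

When $\log N=o(k)$, we may instead take $\gamma^2=24K\ln(kN)/k$. The memory is still $(H_0+o(1))k$, and (5) is at most $1/(4kN)$. Since $0\le1-\tilde J\le2$ and every nonzero $d$ is at least $1/N$, the bias is then at most $d/k$.

## 5 Lower Bounds

### 5.1 Basic Idea

Fix a seed and discard unreachable states. Call an item *free* in state $s$ if it occurs in no stream leading to $s$. Let $F(s)$ be the set of free items.

**Observation 4.** For every sketch, $F(s\cdot y)\subseteq F(s)\setminus\{y\}$. This is because appending $y$ to any stream leading to $s$ gives a stream leading to $s\cdot y$.

**Observation 5.** For a duplicate-insensitive sketch, we may assume that $s\cdot x=s$ whenever $x\notin F(s)$.

To see this, identify two states if, after every common continuation, they give equal estimates against every state, in either argument of $\hat J$. The identification respects updates, preserves all estimates and does not increase $M$. By duplicate-insensitivity, it identifies $\sigma(wx)$ with $\sigma(w)$ whenever $x$ occurs in $w$. In the resulting sketch, $x\notin F(s)$ means that $s=\sigma(w)$ for such a stream $w$, so $s\cdot x=s$.

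We feed the sketch independent uniform items at the times of a rate-one Poisson process. Let $S_t$ be the state at time $t$, and let $\mathcal A_t$ be the multiset of items received by then. Let $x$ be a uniform item, independent of everything else. Define
$$
V(u)=u\,P\big(x\in F(S_u)\big),\qquad
f_u=P\big(x\in F(S_u)\mid\omega,x,\mathcal A_u\big),\qquad
Q(u)=u\,\mathbb Ef_u^2 .
$$
Thus $V$ measures the items that are free after one random ordering of the input. The quantity $Q$ measures those that are free after each of two independent orderings.

Section 5.2 bounds $V$ in terms of memory, for every sketch. Section 5.3 shows that an accurate duplicate-insensitive sketch needs $Q\ge(1-o(1))k$. Sections 5.4 and 5.5 show that each unit of $Q$ costs $H_0$ bits.

### 5.2 Memory and Free Items

For $t<r$, put $G(t,r)=P\big(x\in F(S_r)\mid\omega,x,S_t\big)$.

**Lemma 1.** *For every $M$-bit sketch and every $r>0$,*
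$$
M\ln2\ge\sum_{m\ge1}\frac1m\int_0^r\mathbb E\big[G(t,r)^m\big]\,dt .
$$

**Proof.** Fix the seed, so that $(S_t)$ is a finite Markov chain. Let $P_v(s)$ be its law after time $v$ when started from $s$. Let $H$ denote entropy in nats, and set $\Psi(t)=\mathbb E\,H(P_{r-t}(S_t))$. Then $\Psi$ is continuous on $[0,r]$, with $\Psi(0)=H(S_r)\le M\ln2$ and $\Psi(r)=0$.

The backward equation is $\partial_vP_v(s)=\frac1N\sum_y(P_v(s\cdot y)-P_v(s))$. For $v>0$, the support of $P_v(s)$ consists of all states reachable from $s$, so it contains the support of $P_v(s\cdot y)$. Write $p=P_{r-t}(S_t)$ and $p_y=P_{r-t}(S_t\cdot y)$. For $0<t<r$, differentiation gives
$$
\begin{aligned}
\Psi'(t)&=\frac1N\sum_y\mathbb E\Big[H(p_y)-H(p)+\sum_{s}\big(p_y(s)-p(s)\big)\ln p(s)\Big]\\
&=-\frac1N\sum_y\mathbb E\,D(p_y\,\|\,p),
\end{aligned}
$$
where $D$ is relative entropy.

By Observation 4, $p_y$ is supported on the states in which $y$ is not free. Under $p$, these states have probability $1-G(t,r)$, with $G$ evaluated at $x=y$. Hence $D(p_y\|p)\ge-\ln(1-G)=\sum_mG^m/m$. Integrating over $t$ and averaging over the seed proves the lemma. ∎

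**Lemma 2.** *For every $M$-bit sketch and every $u$, we have $\frac{\pi^2}6V(u)\le M\ln2$.*

**Proof.** Write $q(t)=P(x\in F(S_t))$. The function $V(t)=tq(t)$ is continuous and at most $te^{-t/N}$, so it attains its maximum at some $r$. We may assume $V(r)>0$.

For $0<t<r$, the variable $G(t,r)$ has mean $q(r)$ and vanishes unless $x\in F(S_t)$. Jensen's inequality and $V(t)\le V(r)$ give
$$
\mathbb E[G(t,r)^m]\ge\frac{q(r)^m}{q(t)^{m-1}}\ge q(r)\,(t/r)^{m-1}.
$$
Lemma 1 now yields $M\ln2\ge V(r)\sum_m m^{-2}$. ∎

This already gives a bound for algorithms that may react to duplicates in any way.

**Theorem 2.** *In regime (1), suppose a sketch is $(k,\delta)$-accurate and satisfies $\mathbb E\hat d\ge(1-o(1))d$ uniformly over pairs with $d\le\delta$. Then*
$$
M\ge\Big(\frac{\pi^2}{6\ln2}-o(1)\Big)k=(2.373\ldots-o(1))k .
$$

**Proof.** There are countably many pairs of streams. Accuracy at $d=0$ therefore implies that, for almost every seed, $\hat d=0$ on all pairs with equal nonempty item sets.

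Fix a stream $w$ with $n\ge1/\delta$ distinct items, and an item $y$ not in $w$. The pair $(w,wy)$ has $d=1/(n+1)$. If $y\notin F(\sigma(w))$, some stream $w'$ containing $y$ satisfies $\sigma(w')=\sigma(w)$. The pair $(w,wy)$ then produces the same states as $(w',w'y)$, so $\hat d=0$. By the Cauchy–Schwarz inequality,
$$
P\big(y\in F(\sigma(w))\big)\ge\frac{(\mathbb E\hat d)^2}{\mathbb E\hat d^2}\ge\frac{(1-o(1))\,d^2}{(d+\sqrt{d/k})^2}=\frac{(1-o(1))\,kd}{(1+\sqrt{kd})^2}.
$$

Take $u=\sqrt{kN}$. With probability $1-o(1)$, the random stream up to time $u$ has $(1+o(1))u$ distinct items and avoids $x$. Since $k/u\to0$, we get $V(u)\ge(1-o(1))k$. Lemma 2 completes the proof. ∎

### 5.3 Accuracy and Commonly Free Items

Let $R=(N/k)^{1/3}$, $u_0=Rk$ and $u_1=N/R$. Then $u_1/u_0=R\to\infty$.

**Lemma 3.** *In regime (1), consider a duplicate-insensitive $(k,\delta)$-accurate sketch with $M\le4k$, reduced as in Observation 5. Then $Q(u)\ge(1-o(1))k$ uniformly for $u\in[u_0,u_1]$.*

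**Proof.** Replacing $\delta$ by $\min(\delta,k^{-1/2})$, we may assume $\delta\to0$. Put
$$
\rho=\sqrt\delta,\qquad\theta_0=\delta/2,\qquad\eta=(k\delta)^{-1/3},
$$
and let $\theta\in[(1-\eta)\theta_0,\theta_0]$ be an unknown parameter.

Two users first receive $\mathcal A_u$ in independent uniformly random orders. They reach states $S$ and $S'$, with free sets $F$ and $F'$. By construction, $\frac uN\mathbb E|F\cap F'|=Q(u)$.

During one further unit of time, *shared* items arrive at Poisson rate $(\rho-\theta)u$ and *private* items at rate $\theta u$. All are uniform and independent. The first user receives the shared items, and the second receives both kinds. Call the final sets $A\subseteq B$.

*The states carry limited information about $\theta$.* By Observations 4 and 5, the final states are determined by $(\omega,S,S')$ and the following three processes:

1. the private arrivals in $F\cap F'$;
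2. the shared arrivals in $F$;
3. all arrivals in $F'\setminus F$, with their kinds hidden.

The law of $(\omega,S,S')$ does not depend on $\theta$. Given this triple, the three processes are independent Poisson processes with mean counts
$$
\theta\,\tfrac uN|F\cap F'|,\qquad(\rho-\theta)\,\tfrac uN|F|,\qquad\rho\,\tfrac uN|F'\setminus F| .
$$
Given the counts, the arrival times and labels do not depend on $\theta$. The Fisher information of all these observations is therefore
$$
\frac{Q(u)}\theta+\frac{V(u)}{\rho-\theta}\le\frac{Q(u)}{(1-\eta)\theta_0}+o(k/\delta), \tag{6}
$$
where we used $V(u)=O(k)$ from Lemma 2.

*The states give an accurate estimate of $\theta$.* Different items arrive independently. Hence, given $|B|$, the size $|B\setminus A|$ is binomial with $|B|$ trials and success probability
$$
\vartheta(\theta)=\frac{e^{\theta u/N}-1}{e^{(1+\rho)u/N}-1}.
$$
We have $\vartheta(0)=0$, and $\vartheta'=1+o(1)$ uniformly on $[0,\theta_0]$.

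By Chernoff bounds, the event $\mathcal E=\{|B|\ge u/2,\ d\le\delta\}$ fails with probability at most $2e^{-\Omega(\delta u)}=O(1/(\delta u))$. Clip $\hat d$ to $[0,\delta]$, which does not increase its error on $\mathcal E$. Accuracy and the binomial variance give
$$
\mathbb E[(\hat d-d)^2\mathbf 1_{\mathcal E}]\le\vartheta/k,\qquad
\mathbb E[(d-\vartheta)^2\mathbf 1_{\mathcal E}]\le2\vartheta/u .
$$
Also $\mathbb E[(\hat d-\vartheta)^2\mathbf 1_{\mathcal E^c}]\le\delta^2P(\mathcal E^c)=O(\delta/u)$. Since $u/k\to\infty$, these bounds imply $\mathbb E(\hat d-\vartheta)^2\le(1+o(1))\theta_0/k$. Projecting $\hat d$ onto $\vartheta([0,\theta_0])$ and applying $\vartheta^{-1}$ gives an estimator with
$$
\mathbb E(\hat\theta-\theta)^2\le(1+o(1))\,\theta_0/k. \tag{7}
$$

The parameter interval has length $\eta\theta_0$, and $(\eta\theta_0)^{-2}=o(k/\delta)$. Substituting (6) and (7) into (3) gives $Q(u)\ge(1-o(1))k$. ∎

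### 5.4 The Effect of Arrival Order

We now bound the moments in Lemma 1 in terms of $f_u$. For $y\in[0,1]$, define
$$
g_u(y)=P\big(x\in F(S_{yu})\mid\omega,x,\mathcal A_u\big),\qquad y_m=y+\frac{1-y}m .
$$
By Observation 4, $g_u$ is nonincreasing, and $g_u(1)=f_u$. We write $z_+=\max(z,0)$.

**Lemma 4.** *For every $m\ge1$ and $y\in[0,1)$,*
$$
\mathbb E\big[G(yu,y_mu)^m\big]\ge\mathbb E\big(m\,g_u(y_m)-(m-1)\,g_u(y)\big)_+ .
$$

**Proof.** Cut the stream up to time $u$ into a prefix $X$ of duration $yu$ and blocks $Y_1,\dots,Y_m$ of equal duration. Consider the events
$$
E_0=\{x\in F(\sigma(X))\},\qquad E_i=\{x\in F(\sigma(XY_i))\}\quad(1\le i\le m).
$$
Each $E_i$ is contained in $E_0$. Given $(\omega,x,X)$, the events $E_1,\dots,E_m$ are independent, and each has probability $G(yu,y_mu)$. The left side of the lemma therefore equals $P(E_1\cap\dots\cap E_m)$.

Now condition on $(\omega,x,\mathcal A_u)$ instead. Permuting the blocks preserves both the law of the stream and the multiset $\mathcal A_u$. Thus each of $E_1,\dots,E_m$ has conditional probability $g_u(y_m)$, while $E_0$ has conditional probability $g_u(y)$. A union bound inside $E_0$ shows that the intersection has conditional probability at least $g_u(y)-m(g_u(y)-g_u(y_m))$. This probability is also nonnegative, and taking expectations proves the lemma. ∎

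For a nonincreasing function $g:[0,1]\to[0,1]$, define
$$
\Lambda_m(g)=\frac1m\int_0^1\frac{m\,g(y_m)-(m-1)\,g(y)}{1+(m-1)y}\,dy .
$$
For an order-independent sketch, $f_u$ is always 0 or 1. The next lemma shows that intermediate values give no advantage.

**Lemma 5.** *Let $n$ be large enough that $C_n\ge2.25$. Then every nonincreasing $g:[0,1]\to[0,1]$ satisfies*
$$
\sum_{m=1}^n\Lambda_m(g)_+\ge C_n\,g(1)^2 .
$$

**Proof.** Put $f=g(1)$. We have $\Lambda_1(g)=f$, and $\Lambda_m(1)=c_m$ for the constant function 1. For almost every $y$,
$$
g(y)=f+\int\mathbf 1(y<z)\,\mu(dz),
$$
where $\mu$ is a positive measure on $(0,1]$ of mass at most $1-f$. For $m\ge2$, direct integration gives $\Lambda_m(\mathbf 1_{[0,z)})=-\phi_m(z)$, where
$$
\phi_m(z)=\frac{\ln(1+(m-1)z)}m-\frac{(\ln mz)_+}{m-1}.
$$
Let $\kappa_l=\sup_{0<z\le1}\sum_{m=2}^l\phi_m(z)\ge0$. By linearity, for every $l\le n$,
$$
\sum_{m=1}^n\Lambda_m(g)_+\ge\sum_{m=1}^l\Lambda_m(g)\ge C_lf-\kappa_l(1-f). \tag{8}
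$$

We need two bounds on $\kappa_l$. First, the function $\psi(v)=v^{-1}\ln(1+\min(v,1/v))$ is decreasing on $(0,\infty)$, and
$$
\phi_m(z)\le\frac{\ln(1+mz)-(\ln mz)_+}m=z\,\psi(mz).
$$
Hence, for every $l$,
$$
\kappa_l\le\int_0^\infty\psi(v)\,dv=2\int_0^1\frac{\ln(1+v)}v\,dv=\frac{\pi^2}6 .
$$

Second, the sum $\sum_{m=2}^{10}\phi_m(z)$ is increasing on $(0,1/10]$. On each interval $[1/(j+1),1/j]$ it is a convex function of $\ln z$. Its maximum is therefore attained at one of the points $z=1/j$ with $1\le j\le10$. The values there, rounded up, are as follows.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| sum | −0.924 | 0.171 | 0.497 | 0.626 | 0.675 | 0.685 | 0.673 | 0.647 | 0.612 | 0.572 |

Thus $\kappa_{10}\le0.69$. Also $C_{10}=1.9249\ldots$, so $n>10$. Recall that $C_n<2.26$. We apply (8) in three ranges.

- If $f\le0.44$, take $l=1$. The bound is $f\ge2.26f^2$.
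- If $0.44\le f\le0.74$, take $l=10$. The function $1.92f-0.69(1-f)-2.26f^2$ is concave and positive at both endpoints, so it is positive throughout.
- If $f\ge0.74$, take $l=n$. The bound exceeds $C_nf^2$ by at least $(1-f)(C_nf-\pi^2/6)$. This is nonnegative because $C_nf\ge1.665>\pi^2/6$. ∎

### 5.5 The Optimal Memory Cost

**Theorem 3.** *In regime (1), the smallest memory of a duplicate-insensitive $(k,\delta)$-accurate sketch is $(H_0+o(1))k$ bits.*

**Proof.** The upper bound is Theorem 1. For the lower bound we may assume $M\le4k$, and we reduce the sketch as in Observation 5.

Fix $n$ with $C_n\ge2.25$. Integrate Lemma 1 against $dr/r$ over $[u_0/n,u_1]$ and keep the first $n$ terms:
$$
M\ln2\cdot\ln(nR)\ge\sum_{m=1}^n\frac1m\int_{u_0/n}^{u_1}\!\int_0^r\mathbb E\big[G(t,r)^m\big]\,\frac{dt\,dr}r .
$$
In the $m$-th term, substitute $(t,r)=(yu,y_mu)$ with $(u,y)\in[u_0,u_1]\times[0,1)$. This map is injective, since $u=t+m(r-t)$. Its image lies in the domain of integration, since $u/m\le r\le u$. Its Jacobian has absolute value $u/m$, so
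$$
\frac{dt\,dr}r=\frac{du\,dy}{1+(m-1)y}.
$$
Applying Lemmas 4, 5 and 3 in turn, we obtain
$$
\begin{aligned}
M\ln2\cdot\ln(nR)&\ge\int_{u_0}^{u_1}\mathbb E\sum_{m=1}^n\Lambda_m(g_u)_+\,du\\
&\ge C_n\int_{u_0}^{u_1}Q(u)\,\frac{du}u\\
&\ge(1-o(1))\,C_nk\ln R .
\end{aligned}
$$
Since $n$ is fixed and $R\to\infty$, it follows that $\liminf M/k\ge C_n/\ln2$. Letting $n\to\infty$ proves the theorem. ∎

## 6 Evaluation

Our comparison is analytical, and we report no experiments. The table gives the leading memory cost of reaching variance $(1-J)/k$ as $J\to1$. The first three rows use register widths and variance formulas from the cited papers.

| Method | Tolerates duplicates | Bits |
|---|---|---|
| MinHash, 32-bit registers [1, 2] | yes | $32k$ |
| SetSketch, base 1.001, 16-bit registers [6] | yes | $\approx16k$ |
| MaxLogHash, 6-bit registers [1] | no | $\approx8.32k$ |
| Theorem 1, optimal by Theorem 3 | yes | $\approx3.26k$ |
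| Lower bound for all nearly unbiased algorithms (Theorem 2) | required | $\approx2.37k$ |

Other choices of base, or entropy coding of the registers, can reduce the cost of existing methods. Theorem 3 limits all such tuning of duplicate-insensitive sketches. To leading order, the best possible saving over a 32-bit MinHash register is a factor of $32/H_0\approx9.8$.

## 7 Related Work

**Similarity estimation for static sets.** The methods of [3, 4] compress a finished MinHash sketch. Pagh, Stöckel and Woodruff [18] prove lower bounds, up to constant factors, for summaries of set intersection. Static summaries need not support updates, so our bounds do not apply to them.

**Similarity estimation for data streams.** HyperMinHash [5], MaxLogHash [1] and SetSketch [6] provide upper bounds. The SetSketch estimator already counts the registers that differ in each direction, as ours does with bits. Bachrach and Porat [17] obtain small fingerprints for highly similar streams by a reduction to second-moment estimation. That reduction is sensitive to multiplicities.

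**Optimal constants for distinct counting.** Compressed FM bitmaps were studied by Scheuermann and Mauve [8] and by Lang [9]. Pettie and Wang [10] identified $H_0$, randomized the cell sizes to remove periodic error, and designed the entropy-coded sketch Fishmonger. Our data structure is a variant of theirs.

The closest lower bound is due to Pettie, Wang and Yin [11]. They show that the martingale estimator of Ting [13] and Cohen [14], applied to any linearizable sketch, has memory–variance product at least $H_0/2$. Jiang, Wang and Yao [12] obtain larger constants for linearizable sketches with fixed capacity and exact merging. Our overflow rule gives up exact merging, so their bounds do not apply to it. These works treat neither similarity estimation nor arbitrary order-dependent states.

**Free items and filters.** The set $F(s)$ corresponds to the remaining area in [13] and to the unoccupied cells in [10]. It is also the set rejected by the membership filter that a state implicitly defines. Charging memory for the growth of the accepted set is an idea from filter lower bounds, such as those of Lovett and Porat [16] and of Chen, Shen and Yu [20]. Lemma 1 is a continuous-time form of this idea.

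## 8 Conclusions and Future Work

At high similarities, one MinHash register is asymptotically worth $H_0=3.2572\ldots$ bits of duplicate-insensitive streaming memory. A compressed FM bitmap reaches this value, and dependence on the arrival order cannot lower it.

Two questions remain open. For nearly unbiased algorithms whose answers may change when an item is repeated, our results (with $\log N=o(k)$) place the optimum between $2.373$ and $3.258$ bits per register, and we do not determine it. We have also counted only the memory kept between updates. It would be useful to attain the same guarantee with fast updates and explicit hash functions.

## References

[1] P. Wang, Y. Qi, Y. Zhang, Q. Zhai, C. Wang, J. C. S. Lui, X. Guan. A memory-efficient sketch method for estimating high similarities in streaming sets. KDD 2019.

[2] A. Broder, M. Charikar, A. Frieze, M. Mitzenmacher. Min-wise independent permutations. JCSS, 2000.

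[3] P. Li, A. C. König. b-Bit minwise hashing. WWW 2010.

[4] M. Mitzenmacher, R. Pagh, N. Pham. Efficient estimation for high similarities using odd sketches. WWW 2014.

[5] Y. W. Yu, G. M. Weber. HyperMinHash: MinHash in LogLog space. arXiv:1710.08436.

[6] O. Ertl. SetSketch: filling the gap between MinHash and HyperLogLog. PVLDB, 2021.

[7] P. Flajolet, G. N. Martin. Probabilistic counting algorithms for data base applications. JCSS, 1985.

[8] B. Scheuermann, M. Mauve. Near-optimal compression of probabilistic counting sketches for networking applications. DIALM-POMC 2007.

[9] K. Lang. Back to the future: an even more nearly optimal cardinality estimation algorithm. arXiv:1708.06839.

[10] S. Pettie, D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. STOC 2021.

[11] S. Pettie, D. Wang, L. Yin. Non-mergeable sketching for cardinality estimation. ICALP 2021.

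[12] B. Jiang, X. Wang, T. Yao. Fixed-capacity limits of linearizable mergeable cardinality sketches: tight bounds and CapPCSA. arXiv:2611.40912.

[13] D. Ting. Streamed approximate counting of distinct elements: beating optimal batch methods. KDD 2014.

[14] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. PODS 2014.

[15] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[16] S. Lovett, E. Porat. A lower bound for dynamic approximate membership data structures. FOCS 2010.

[17] Y. Bachrach, E. Porat. Fingerprints for highly similar streams. Information and Computation, 2015.

[18] R. Pagh, M. Stöckel, D. Woodruff. Is min-wise hashing optimal for summarizing set intersection? PODS 2014.

[19] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

[20] Q. Chen, Z. Shen, Z. Yu. Beyond the static barrier for ordinary dynamic approximate membership. arXiv:2608.22413.
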